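# On the dependence of Bayesian optimization with expected improvement on the RKHS norm

Claude

*Autonomous unpublished manuscript*

**Abstract.** The standard error bounds for noise-free expected improvement (EI) contain a factor of about $e^{B^2/2}$, where $B$ bounds the norm of the objective in the reproducing kernel Hilbert space (RKHS) of the prior. Wang, Wang, Chiang and Petra reduced this factor to order $B/\Phi(-B)$. We show how much further it can be reduced, and find that the answer depends on the kernel. First, for the squared exponential kernel in dimension $d$, the true cost is polynomial: $B^{2(d-1)}$ samples, up to logarithms, suffice to reach a fixed accuracy. Second, this exponent is attained by an explicit objective that keeps the algorithm on one face of the domain. Third, for a Matérn kernel of smoothness $\nu$, the worst-case number of samples is $\exp\big((\frac{d}{2\nu}+o(1))B^2\big)$. The constant in the Matérn convergence rate can be lowered to order $1/\Phi(-B)$, but not to $o(1/\Phi(-B))$.

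## 1. Introduction

Bayesian optimization is used when an objective can be evaluated only a few times. It addresses the problem

$$\underset{x\in C}{\text{minimize}}\ \ f(x),\qquad C\subset\mathbb R^d \text{ compact},\tag{1.1}$$

by fitting a Gaussian process (GP) to the values seen so far and sampling where an acquisition function is largest. We study the expected improvement acquisition function [5] and call the resulting algorithm GP-EI. Its error $r_t$ is the gap between the best of the first $t$ values and the minimum of $f$.

Suppose that observations are exact and that $f$ has RKHS norm at most $B$. The dependence of $r_t$ on $t$ is well understood. In [8], the authors proved consistency for a class of kernels that includes the Matérn family. In [2], the author obtained the rate $t^{-\min\{\nu,1\}/d}$, up to logarithms. In [9], the authors proved, for each fixed $B$, the minimax rate $t^{-\nu/d}$ for Matérn kernels and the rate $\exp(-ct^{1/d}\log t)$ for the squared exponential (SE) kernel.

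The dependence on $B$ measures the cost of a prior whose amplitude is too small, a situation in which EI is known to search too locally [4]. In [10, Section 4.3], the authors addressed this dependence through the bound

$$r_t\le \frac{4M}{\Phi(-B)(t-2)}+\Big(B+\frac{B+\phi(0)}{\Phi(-B)}\Big)\sigma_{t_k}(x_{t_k+1}).\tag{1.2}$$

Here $M$ bounds $|f|$, $\phi$ and $\Phi$ are the standard normal density and distribution function, and $\sigma_{t_k}(x_{t_k+1})$ is the posterior standard deviation at a suitably chosen sample. The second coefficient has order $B^2e^{B^2/2}$, whereas the argument of [2] gives $B^4e^{B^2/2}$. A similar factor appears in the cumulative regret bounds of [11].

In [9], the authors also found the best constants in the scalar inequalities behind these bounds. This leaves open whether a run of the algorithm ever reaches the extremal configuration, and how long it can stay there.

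We answer these questions for both kernel families. Let $N(\varepsilon,B)$ be the number of samples that GP-EI needs to guarantee $r_t\le\varepsilon$ on the RKHS ball of radius $B$.

First, for the SE kernel and $L=3+\log(B/\varepsilon)$, we prove

$$N(\varepsilon,B)=\mathcal O\Big(\frac{L\,(L+B^2)^{d-1}}{(\log L)^d}\Big)$$

uniformly in $B\ge1$ and $\varepsilon\le B$. One dimension disappears because the samples of a run that has not yet succeeded must lie on an analytic hypersurface.

Second, we give an explicit objective on which GP-EI needs at least a constant times $(B^2/\log B)^{d-1}$ samples, provided that the initial design contains two adjacent vertices of the cube $C$ or is sufficiently dense. Thus $N(\varepsilon,B)=B^{2(d-1)+o(1)}$ for fixed $\varepsilon$.

Third, for every Matérn kernel, every initial design and every fixed $\varepsilon$, we prove that $B^{-2}\log N(\varepsilon,B)\to d/(2\nu)$. We also prove $r_t=\mathcal O(t^{-\nu/d}/\Phi(-B))$ uniformly in $t$ and $B$, and show that $1/\Phi(-B)$ cannot be replaced by a function of smaller order.

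The closest earlier construction is [2, Theorem 3], where a flat valley and a hidden dip defeat EI with an estimated prior scale. Our Matérn examples start from that idea. With a fixed prior the algorithm does converge, and the difficulty is to tune the example so that the delay is as long as possible. For the SE kernel in one dimension, fast convergence on analytic objectives and failure on some smooth ones were shown in [14] and [13], respectively.

Section 2 fixes the setting. Section 3 collects properties of EI and of the two kernels. Section 4 proves the main results, Section 5 illustrates them, and Section 6 states what remains open.

## 2. Bayesian optimization and expected improvement

### 2.1. Gaussian process

We use a zero-mean prior with a stationary kernel $k$ satisfying $k(x,x)=1$. The SE kernel is $\exp(-|x-x'|^2/2)$. The Matérn kernel of smoothness $\nu>0$ has spectral density proportional to $(1+|\omega|^2)^{-\nu-d/2}$. Other length scales are covered by rescaling the domain.

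Let $\mathcal H$ be the RKHS of $k$ on $\mathbb R^d$, with norm $\|\cdot\|$. Restriction to $C$ maps its ball of radius $B$ onto the corresponding ball of the RKHS on $C$, so we may work in $\mathcal H$.

For a finite set $X$, let $\Pi_X$ be the orthogonal projection onto the span of $k(\cdot,x')$, $x'\in X$. The posterior standard deviation is

$$\sigma_X(x)=\|k(\cdot,x)-\Pi_Xk(\cdot,x)\|=\max\{g(x):\ \|g\|\le1,\ g|_X=0\}.\tag{2.1}$$

It is at most $1$ and does not increase as $X$ grows. For samples $X_t=\{x_1,\dots,x_t\}$, write $\sigma_t=\sigma_{X_t}$. The posterior mean is $\mu_t=\Pi_{X_t}f$, and (2.1) gives

$$|f(x)-\mu_t(x)|\le\|f-\mu_t\|\,\sigma_t(x)\le\|f\|\,\sigma_t(x).\tag{2.2}$$

### 2.2. Expected improvement

Let $y_t^+=\min_{i\le t}f(x_i)$, $I_t(x)=(y_t^+-f(x))_+$ and $r_t=y_t^+-\min_Cf$. With $Z$ standard normal and $\tau(z)=z\Phi(z)+\phi(z)$, define

$$EI(a,b)=\mathbb E(a+bZ)_+,\qquad EI_t(x)=EI\big(y_t^+-\mu_t(x),\sigma_t(x)\big).$$

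For $b>0$ we have $EI(a,b)=b\,\tau(a/b)$. The function $\tau$ is positive and strictly increasing.

**Algorithm 2.1 (GP-EI).**

1. Observe $f$ on an initial design $x_1,\dots,x_{T_0}$, where $T_0\ge1$.
2. For $t=T_0,T_0+1,\dots$, choose $x_{t+1}\in\operatorname{argmax}_CEI_t$ and observe $f(x_{t+1})$.

We write $v_t=EI_t(x_{t+1})$.

### 2.3. Additional background

**Assumption 2.1.** The domain is $C=[0,\ell]^d$ and observations are exact. The initial design is fixed. Ties are broken by an arbitrary fixed rule that depends only on the past data.

Consequently, changing $f$ outside $X_t$ does not change $x_1,\dots,x_{t+1}$. Define

$$R(t,B)=\sup_{\|f\|\le B}r_t,\qquad N(\varepsilon,B)=\min\{t\ge T_0:\ R(t,B)\le\varepsilon\}.$$

The letters $c$ and $K$ denote positive constants that may change from line to line. Unless stated otherwise, they depend only on the kernel, the domain and the initial design. We write $\asymp$ for equality up to such constants. The standard Mills ratio estimates give

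$$\Phi(-z)\asymp z^{-1}e^{-z^2/2},\qquad \tau(-z)\asymp z^{-2}e^{-z^2/2}\qquad(z\ge1).\tag{2.3}$$

The following notion is a reformulation of the sequential separation radii of [9].

**Definition 2.2.** Points $u_1,\dots,u_m\in C$ form an *$\eta$-chain* if $\sigma_{\{u_1,\dots,u_{i-1}\}}(u_i)\ge\eta$ for every $i$.

## 3. Preliminary results

### 3.1. EI properties

The estimates in this subsection are variants of those in [2, 9, 10]. Orthogonality of the increments of $\mu_t$ is used in a similar way in [6], for the upper confidence bound algorithm.

**Lemma 3.1.** *On $\mathbb R\times[0,\infty)$, the function $EI(a,b)$ is convex and is nondecreasing in each variable. Moreover,*

$$a_+\le EI(a,b)\le a_++b/2,\qquad EI(a,b)\ge\Phi(-B)(a+Bb).$$

*Proof.* Convexity and monotonicity in $a$ hold for each value of $Z$. For $b>0$, the derivative in $b$ is $\phi(a/b)>0$. The first two inequalities follow from Jensen's inequality and $\mathbb EZ_+=\phi(0)<1/2$. For the last, restrict the expectation to $\{Z\ge B\}$. ∎

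**Lemma 3.2.** *Let $\|f\|\le B$ with $B\ge1$, let $t>T_0$, and put $\delta_t=\|\mu_{t+1}-\mu_{t-1}\|$. Then*

- (a) $r_t\le v_t/\Phi(-B)$;
- (b) $r_t\le3B\max_C\sigma_{t-1}$;
- (c) $v_t\le(3\delta_t+1)\max\{\sigma_{t-1}(x_t),\sigma_{t-1}(x_{t+1})\}$.

*Proof.* Let $x^*$ minimize $f$ on $C$. Part (a) follows from (2.2) and the last inequality of Lemma 3.1, applied at $x^*$.

If $|f(x)-\mu_s(x)|\le w\sigma_s(x)$, then Lemma 3.1 gives

$$I_s(x)-w\sigma_s(x)\le EI_s(x)\le I_s(x)+(w+\tfrac12)\sigma_s(x).\tag{3.1}$$

Suppose that this hypothesis holds with $s=t-1$ at both $x$ and $x_t$. Since $EI_{t-1}(x)\le EI_{t-1}(x_t)$,

$$I_t(x)=\big(I_{t-1}(x)-I_{t-1}(x_t)\big)_+\le w\sigma_{t-1}(x)+(w+\tfrac12)\sigma_{t-1}(x_t).\tag{3.2}$$

Taking $x=x^*$ and $w=B$ proves (b).

At $x_t$ and $x_{t+1}$ we have $f=\mu_{t+1}$, and $\mu_{t+1}-\mu_{t-1}$ vanishes on $X_{t-1}$. By (2.1), we may therefore use (3.2) with $x=x_{t+1}$ and $w=\delta_t$. Likewise $\|\mu_{t+1}-\mu_t\|\le\delta_t$, so (3.1) gives $v_t\le I_t(x_{t+1})+(\delta_t+\frac12)\sigma_t(x_{t+1})$. Combining these two estimates proves (c). ∎

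**Lemma 3.3.** *Let $\|f\|\le B$ with $B\ge1$, and suppose that $v_s\ge\theta>0$ for all $T_0<s<t$. Then $X_t$ contains*

- (a) *a $\theta/(4B)$-chain of length at least $(t-T_0-1)/2$;*
- (b) *a $\theta/4$-chain of length at least $(t-T_0-1-2B^2)/2$.*

*Proof.* For each such $s$, Lemma 3.2(c) provides $u_s\in\{x_s,x_{s+1}\}$ with $\sigma_{s-1}(u_s)\ge\theta/(3\delta_s+1)$. The increments $\mu_{s+1}-\mu_s$ are orthogonal, so $\delta_s\le B$ and $\sum_s\delta_s^2\le2B^2$. In particular, $\delta_s>1$ for at most $2B^2$ indices.

Keep all indices for (a), and those with $\delta_s\le1$ for (b). Among them, keep the larger parity class. Since $u_{s'}\in X_{s-1}$ for $s'\le s-2$, the remaining points form the required chain. ∎

### 3.2. Characterizations of the SE kernel

For the SE kernel, $\mathcal H$ consists of the functions $g(x)=e^{-|x|^2/2}G(x)$, where $G(x)=\sum_\alpha G_\alpha x^\alpha$ and

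$$\|g\|^2=\sum_\alpha\alpha!\,G_\alpha^2<\infty;\tag{3.3}$$

see [7]. By the Cauchy–Schwarz inequality, $G$ is entire and $|G(z)|\le e^{|z|^2/2}\|g\|$ on $\mathbb C^d$.

An arbitrary $e^{-\Lambda}$-chain has length $\mathcal O((\Lambda/\log\Lambda)^d)$ [9]. The next lemma shows that one power of $\Lambda$ can be removed if some point of $C$ is still uncertain. The proof is a determinant argument in the spirit of [1]. It uses Szegő's lower bound for Toeplitz determinants [3], whose short proof is included.

**Lemma 3.4.** *Let $\Lambda\ge L\ge3$, and let $X\subset C$ be a finite set with $\max_C\sigma_X\ge e^{-L}$. Every $e^{-\Lambda}$-chain $u_1,\dots,u_m$ in $X$ satisfies*

$$m\le K\frac{L\Lambda^{d-1}}{(\log L)^d},$$

*where $K$ depends only on $d$ and $\ell$.*

*Proof.* By (2.1) and (3.3), there are entire functions $G,F_1,\dots,F_m$, each bounded in modulus by $e^{|z|^2/2}$, and a point $p\in C$ such that

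$$G|_X=0,\qquad |G(p)|\ge e^{-L},\qquad F_i(u_j)=0\ \ (j<i),\qquad |F_i(u_i)|\ge e^{-\Lambda}.$$

Put $\rho=2\ell$, $q=L^{-1/2}$ and $A=\exp(d\rho^2L/2)$. All these functions are bounded by $A$ on the polydisc of radius $\rho/q$. For an entire function $F$, define

$$|F|_s^2=\sum_\alpha|F_\alpha|^2s^{2|\alpha|}=\int_{\mathbb T^d}|F(s\zeta)|^2\,d\zeta,$$

where $d\zeta$ is the uniform probability measure on the torus. Summing the power series shows that

$$|F(x)|\le2^d|F|_\rho\qquad(x\in C).\tag{3.4}$$

**Step 1: the geometric mean of $G$.** Define $M_G$ by $\log M_G=\int\log|G(\rho\zeta)|\,d\zeta$. The function $\log(A/|G|)$ is nonnegative on the polydisc and superharmonic in each variable. The coordinates of $p$ have modulus at most $\rho/2$, so the product Poisson kernel at $p$ is at least $3^{-d}$. Hence

$$\log(A/M_G)\le3^d\log\big(A/|G(p)|\big)\le KL.\tag{3.5}$$

**Step 2: an upper bound on a volume.** Let $e_\alpha(z)=(qz/\rho)^\alpha$. Fix an integer $n\ge1$, let $D\le n^d$ be the number of multi-indices with $|\alpha|<n$, and put $Q=\prod_{|\alpha|<n}q^{|\alpha|}$. Let $V$ be the square root of the Gram determinant, for the norm $|\cdot|_\rho$, of the $D+m$ functions

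$$Ge_\alpha\quad(|\alpha|<n),\qquad F_1,\dots,F_m.$$

Each of them has $|\cdot|_{\rho/q}$-norm at most $A$.

The $e_\alpha$ form an orthonormal basis for $|\cdot|_{\rho/q}$. For $|\cdot|_\rho$ they are orthogonal, with norms $q^{|\alpha|}$. These numbers are therefore the singular values of the identity map from the first norm to the second. A linear map multiplies $(D+m)$-dimensional volumes by at most the product of its $D+m$ largest singular values. Thus

$$V\le A^{D+m}\,Q\,q^{nm}.\tag{3.6}$$

**Step 3: a lower bound on the same volume.** The Gram determinant of the functions $Ge_\alpha$ is $Q^2\det T$, where $T_{\alpha\beta}=\int|G(\rho\zeta)|^2\zeta^{\alpha-\beta}d\zeta$.

Diagonalizing $T$ gives an orthonormal basis $P_1,\dots,P_D$ of $\operatorname{span}\{\zeta^\alpha:|\alpha|<n\}$ in $L^2(\mathbb T^d)$ such that the eigenvalues of $T$ are $\int|G(\rho\zeta)|^2|P_j|^2d\zeta$. On the torus, $\sum_j|P_j|^2=D$. Jensen's inequality for the probability measures $|P_j|^2d\zeta$ gives

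$$\log\det T\ge\sum_j\int|P_j|^2\log|G(\rho\zeta)|^2\,d\zeta=2D\log M_G.$$

Now adjoin $F_m,F_{m-1},\dots,F_1$ in this order. All functions that precede $F_i$ vanish at $u_i$. By (3.4), the distance from $F_i$ to their span is at least $2^{-d}e^{-\Lambda}$. Therefore

$$V\ge Q\,M_G^D\,(2^{-d}e^{-\Lambda})^m.\tag{3.7}$$

**Step 4: comparison.** Let $n$ be the least integer with $q^{-n}\ge2^dAe^{2\Lambda}$. Since $\Lambda\ge L$, we have $n\le K\Lambda/\log L$. Inequalities (3.6) and (3.7) give $e^{m\Lambda}\le(A/M_G)^D$. By (3.5), $m\Lambda\le KLn^d$, which is the claim. ∎

We also need a lower bound for the uncertainty on the face $C_0=\{x\in C:x^{(1)}=0\}$, where $x^{(1)}$ is the first coordinate of $x$.

**Lemma 3.5.** *Let $d\ge2$, let $n\ge2$ be an integer, and let $|X|<n^{d-1}$. Then $\max_{C_0}\sigma_X\ge e^{-Kn\log n}$.*

*Proof.* By counting dimensions, there is a nonzero polynomial $P$ in the last $d-1$ coordinates, of degree less than $n$ in each, that vanishes on $X$. Normalize it so that $\max_{C_0}|P|=1$.

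The Lagrange polynomials for the nodes $j\ell/n$, $0\le j<n$, have coefficient vectors of $1$-norm at most $(Kn)^{n-1}$. Interpolation on the product grid gives $\sum_\alpha|P_\alpha|\le e^{Kn\log n}$. Also $\alpha!\le(n!)^{d-1}$ for every monomial of $P$. By (3.3), $\|Pe^{-|x|^2/2}\|\le e^{Kn\log n}$. The result follows from (2.1). ∎

### 3.3. Characterizations of Matérn kernels

For a Matérn kernel, $\|g\|=\|J\hat g\|_{L^2}$, where $J(\omega)$ is a constant multiple of $(1+|\omega|^2)^{\nu/2+d/4}$ [12, Theorem 10.12]. Thus $\mathcal H$ is a Sobolev space, and multiplication by a function in $C_c^\infty$ is bounded on it.

Fix a smooth $\chi:\mathbb R^d\to[0,1]$ that is supported in the open unit ball and equals $1$ for $|x|\le1/2$. Put $\chi_{p,h}(x)=\chi((x-p)/h)$. The facts in the next lemma are known; for part (c), see [9].

**Lemma 3.6.**

- (a) *For $0<h\le\ell$, $\|\chi_{p,h}\|\le Kh^{-\nu}$.*
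- (b) *For each cube $Q\subset C$ there is $c_Q>0$ such that $\max_Q\sigma_X\ge c_Qj^{-\nu/d}$ whenever $j\ge1$ and $|X\cap Q|\le j$.*
- (c) *Every $\eta$-chain has length at most $K\eta^{-d/\nu}$.*
- (d) *$\sigma_X(x)^2\le K\operatorname{dist}(x,X)^{\min\{\nu,1\}}$.*

*Proof.* Part (a) follows from a change of variables in the Fourier integral. For (b), divide $Q$ into $(\lfloor j^{1/d}\rfloor+1)^d$ equal cubes. One of them has no point of $X$ in its interior. Apply (2.1) and (a) to a bump supported there.

For (c), multiply $g\in\mathcal H$ by a fixed smooth cutoff equal to $1$ on $C$, and expand the product in a Fourier series on a larger cube. The coefficients satisfy $\sum_{j\in\mathbb Z^d}(1+|j|)^{2\nu+d}|g_j|^2\le K\|g\|^2$. If those with $|j|\le n$ vanish, then $|g|\le Kn^{-\nu}\|g\|$ on $C$. By duality, for each $i\ge1$ there is a subspace of dimension at most $i$ within distance $Ki^{-\nu/d}$ of every $k(\cdot,x)$, $x\in C$.

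Let $\lambda_1\ge\dots\ge\lambda_m$ be the eigenvalues of the kernel matrix of a chain of length $m$. Then $\sum_j\lambda_j=m$ and $\sum_{j>i}\lambda_j\le Kmi^{-2\nu/d}$, so $\lambda_j\le Kmj^{-1-2\nu/d}$. The determinant is the product of the successive conditional variances. Using $m!\ge(m/e)^m$, we obtain $\eta^{2m}\le\prod_j\lambda_j\le(Km^{-2\nu/d})^m$, which proves (c).

For (d), use $\sigma_X(x)^2\le2(1-k(x,x'))$ for $x'\in X$, together with $1-\cos u\le2|u|^{\min\{\nu,1\}}$. The spectral density has a finite moment of order $\min\{\nu,1\}<2\nu$. ∎

To obtain an exact exponent, we must localize a function without losing a constant factor in its norm.

**Lemma 3.7.** *Let $\xi\in C_c^\infty$ satisfy $0\le\xi\le1$. If $\|g_n\|\le1$ and $g_n\to0$ pointwise on the support of $\xi$, then $\limsup_n\|\xi g_n\|\le1$.*

*Proof.* Pass to a subsequence that attains the upper limit and converges weakly to some $g$. Then $\xi g=0$. The functions $u_n=g_n-g$ converge weakly to $0$ and satisfy $\xi u_n=\xi g_n$ and $\limsup\|u_n\|\le1$.

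Let $\mathcal J:\mathcal H\to L^2$ be the isometric Fourier multiplier with symbol $J$. In Fourier variables, the operator $\mathcal J\xi\mathcal J^{-1}-\xi$ has an integral kernel proportional to $\hat\xi(\omega-\omega')\,(J(\omega)/J(\omega')-1)$. By the mean value theorem and Peetre's inequality, its modulus is at most

$$K\,|\hat\xi(\omega-\omega')|\,\frac{(1+|\omega-\omega'|)^{\nu+d/2+2}}{1+|\omega'|}.$$

The part with $|\omega'|\le A$ is Hilbert–Schmidt. The remainder has norm $\mathcal O(1/A)$ by Young's inequality. The operator is therefore compact, and

$$\|\xi u_n\|\le\|\xi\mathcal Ju_n\|_{L^2}+o(1)\le\|u_n\|+o(1).\qquad∎$$

## 4. Convergence analysis for GP-EI

Theorems 4.1 and 4.2 give the upper and lower bounds for the SE kernel. Theorem 4.5 gives the upper bound for Matérn kernels. Theorem 4.7 shows that its constant is of optimal order, and Theorem 4.8 determines how long the initial stagnation can last.

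### 4.1. Polynomial dependence for the SE kernel

**Theorem 4.1.** *Let $k$ be the SE kernel, $B\ge1$, $0<\varepsilon\le B$ and $L=3+\log(B/\varepsilon)$. For every initial design,*

$$N(\varepsilon,B)\le T_0+K\frac{L\,(L+B^2)^{d-1}}{(\log L)^d},$$

*where $K$ depends only on $d$ and $\ell$.*

*Proof.* Suppose that $\|f\|\le B$, $t>T_0$ and $r_{t+1}>\varepsilon$. By Lemma 3.2(b),

$$\max_C\sigma_t\ge\varepsilon/(3B)\ge e^{-L}.$$

By Lemma 3.2(a) and the monotonicity of $r_s$, we have $v_s\ge\varepsilon\Phi(-B)$ for $T_0<s<t$. Put $\Lambda=L-\log\Phi(-B)$, so that $\Lambda\le L+KB^2$ and $\varepsilon\Phi(-B)/(4B)\ge e^{-\Lambda}$.

By Lemma 3.3(a), $X_t$ contains an $e^{-\Lambda}$-chain of length at least $(t-T_0-1)/2$. Lemma 3.4 bounds this length by $KL\Lambda^{d-1}/(\log L)^d$. Since $L\Lambda^{d-1}/(\log L)^d\ge1$, additive constants can be absorbed into $K$. ∎

The fill distance of a design $X$ is $\max_{x\in C}\operatorname{dist}(x,X)$.

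**Theorem 4.2.** *Let $k$ be the SE kernel, $d\ge2$ and $\kappa=\ell e^{-(d+1)\ell^2/2}$. Suppose that the initial design contains two adjacent vertices of $C$, or has fill distance at most $\kappa/32$. Then there are a function $f_*$ with $\|f_*\|=1$ and a constant $c>0$ such that, for all large $B$ and every tie-breaking rule, GP-EI applied to $Bf_*$ satisfies*

$$r_t\ge cB\qquad\text{for all }\ T_0\le t\le c\,(B^2/\log B)^{d-1}.$$

*Proof.* Let $p=(\ell,0,\dots,0)$. In the first case we may assume by symmetry that the two vertices are $0$ and $p$. Define

$$\psi(x)=k(x,p)-e^{-\ell^2/2}k(x,0)=e^{-\ell^2/2}e^{-|x|^2/2}\big(e^{\ell x^{(1)}}-1\big).$$

Then $\|\psi\|\le1$, $\psi=0$ on $C_0$, and $\psi(x)\ge\kappa x^{(1)}$ on $C$. Moreover,

$$\|k(\cdot,x)-k(\cdot,x')\|\le|x-x'|,\tag{4.1}$$

so either hypothesis gives $\|\psi-\Pi_{X_{T_0}}\psi\|\le\kappa/16$.

**Step 1: EI on the face.** Run GP-EI on $a\psi$, where $a>0$. For all $t\ge T_0$,

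$$\|a\psi-\mu_t\|\le\kappa a/16,\qquad0\le y_t^+\le a,\qquad|\mu_t|\le a.$$

By (2.2),

$$m_t:=\max_{C_0}EI_t\ge\tau(-\kappa a/16)\max_{C_0}\sigma_t.\tag{4.2}$$

**Step 2: EI off the face.** Let $x\in C$ have $u=x^{(1)}>0$, and let $\bar x$ be its projection onto $C_0$. By (4.1) and the bound on $\|a\psi-\mu_t\|$,

$$\mu_t(x)\ge\mu_t(\bar x)+\kappa au/2,\qquad\sigma_t(x)\le\sigma_t(\bar x)+u.$$

Hence $EI_t(x)\le E(u)$, where

$$E(w)=EI\big(y_t^+-\mu_t(\bar x)-\kappa aw/2,\ \sigma_t(\bar x)+w\big).$$

The function $E$ is convex on $[0,\infty)$, and $E(0)=EI_t(\bar x)\le m_t$. At $w_1=\max\{1,\ell,8/\kappa\}$, monotonicity gives

$$E(w_1)\le EI(-\kappa aw_1/4,\,2w_1)=2w_1\tau(-\kappa a/8).$$

If this last quantity is less than $m_t$, convexity gives $E(u)<m_t$ for all $0<u\le w_1$. By (4.2), every maximizer of $EI_t$ therefore lies on $C_0$ as long as

$$\max_{C_0}\sigma_t>2w_1\frac{\tau(-\kappa a/8)}{\tau(-\kappa a/16)}.\tag{4.3}$$

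For large $a$, the right-hand side is at most $e^{-ca^2}$ by (2.3). Lemma 3.5 with $n=\lfloor t^{1/(d-1)}\rfloor+1$ shows that (4.3) holds for all $t\le c(a^2/\log a)^{d-1}$.

**Step 3: the hidden minimum.** By (3.3), the function

$$g(x)=x^{(1)}e^{-|x|^2/2}\prod_{i\le T_0}|x-x_i|^2$$

belongs to $\mathcal H$. It vanishes on $C_0\cup X_{T_0}$ and is positive elsewhere in $C$. Choose $\lambda$ with $\min_C(\psi-\lambda g)<0$, and put $f_*=(\psi-\lambda g)/\|\psi-\lambda g\|$.

For $a=B/\|\psi-\lambda g\|$, the functions $Bf_*$ and $a\psi$ agree on $C_0\cup X_{T_0}$. Their runs thus coincide throughout the period found in Step 2. During that period $y_t^+\ge0$, so $r_t\ge B\,|\min_Cf_*|$. ∎

**Corollary 4.3.** *For the SE kernel, an initial design as in Theorem 4.2, and every fixed $\varepsilon>0$,*

$$\lim_{B\to\infty}\frac{\log N(\varepsilon,B)}{\log B}=2(d-1).$$

*Proof.* Combine the two theorems. For $d=1$, Theorem 4.1 alone suffices. ∎

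**Remark 4.4.** Using the general bound on chains in place of Lemma 3.4 would give the exponent $2d$. The best deterministic method needs order $(L/\log L)^d$ samples as $L\to\infty$ [9]. Theorem 4.1 shows that GP-EI attains this order, uniformly in $B$, when $d=1$ or $B^2=\mathcal O(L)$. At fixed accuracy and $d\ge2$, its cost is polynomial in $B$, whereas the optimal cost is polylogarithmic.

### 4.2. Exponential dependence for Matérn kernels

**Theorem 4.5.** *For a Matérn kernel, all $B\ge1$ and all $t\ge T_0$,*

$$R(t,B)\le\frac{K}{\Phi(-B)}\,t^{-\nu/d}.$$

*Proof.* For $t\ge2(T_0+1+2B^2)$, Lemmas 3.3(b) and 3.6(c) give

$$\min_{T_0<s<t}v_s\le Kt^{-\nu/d}.\tag{4.4}$$

The claim then follows from Lemma 3.2(a) and the monotonicity of $r_s$. For smaller $t$, use $r_t\le2B$ and the boundedness of $B^{1+2\nu/d}\Phi(-B)$. ∎

Both lower bounds modify the same reference run. Choose disjoint closed cubes $U,P\subset C$ such that $P$ contains no initial sample. Choose $\psi\in C_c^\infty$ with $0\le\psi\le1$, with $\psi=0$ on $U\cup X_{T_0}$, and with $\psi=1$ on $P$.

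The reference run is GP-EI applied to $a\psi$, where $0<a\le1/\|\psi\|$. In particular $a\le1$. In this run $y_t^+=0$ and $|\mu_t-a\psi|\le\sigma_t$. Thus, for $x\in P$ with $s=\sigma_t(x)>0$,

$$s\,\tau(-a/s-1)\le EI_t(x)\le s\,\tau(-a/s+1).\tag{4.5}$$

**Lemma 4.6.** *In the reference run, with constants independent of $a$,*

$$v_t\ge ct^{-\nu/d},\qquad\max_U\sigma_t\le Kt^{-\nu/d}\qquad(t\ge T_0).$$

*Moreover, $\sigma_t(x_{t+1})$ is positive and tends to $0$, and $x_{t+1}\in P$ for infinitely many $t$.*

*Proof.* On $U$ we have $EI_t\ge\tau(-1)\sigma_t$. The first bound follows from Lemma 3.6(b). The second follows from (4.4) with $B=1$, since $\sigma_t\le1$ and $\sigma_t$ does not increase with $t$.

At a point with $\sigma_t=0$ we have $EI_t=0$, so such a point is never chosen. The samples with $\sigma_t(x_{t+1})\ge\eta$ form an $\eta$-chain, so there are finitely many for each $\eta>0$.

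If $P$ were sampled only finitely often, Lemma 3.6(b) and (4.5) would bound $v_t$ away from zero. This contradicts (4.4). ∎

Let $\Gamma(B)=\limsup_{t\to\infty}t^{\nu/d}R(t,B)$ be the best asymptotic constant in the convergence rate.

**Theorem 4.7.** *For every Matérn kernel and initial design, there are $c,K>0$ such that every interval $[b,Kb]$ with $b\ge1$ contains a number $B$ with $\Gamma(B)\ge c/\Phi(-B)$. Consequently,*

$$0<\limsup_{B\to\infty}\Phi(-B)\,\Gamma(B)<\infty.$$

*Proof.* Put $\eta=a/(b+1)$. In the reference run, let $n\ge T_0$ be the first time at which $x_{n+1}\in P$ and $s:=\sigma_n(x_{n+1})\le\eta$. This time exists by Lemma 4.6.

The earlier samples in $P$ form an $\eta$-chain. By Lemma 3.6(b) and (c), $s':=\max_P\sigma_n\ge c\eta$. Since $x_{n+1}$ maximizes $EI_n$, (4.5) gives

$$s\,\tau(-a/s+1)\ge s'\,\tau(-a/s'-1).$$

As $s\le s'$, it follows that $a/s\le a/s'+2$. The number $z=\mu_n(x_{n+1})/s$ is within $1$ of $a/s$, and hence $b\le z\le Kb$. Also, $v_n=s\,\tau(-z)$.

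By (2.1), there is $g$ with $\|g\|\le1$, $g|_{X_n}=0$ and $g(x_{n+1})=s$. Define

$$f=\mu_n-(z+1/z)\,g.$$

Since $g$ is orthogonal to $\mu_n$, we have $\|f\|^2\le1+(z+1/z)^2\le z^2+4$. The function $f$ produces the same first $n$ samples and values as $a\psi$, and $f(x_{n+1})=-s/z$. By Lemma 4.6 and (2.3), its error satisfies

$$r_n\ge\frac sz=\frac{v_n}{z\,\tau(-z)}\ge\frac{c\,n^{-\nu/d}}{\Phi(-z)}.\tag{4.6}$$

Now let $a\to0$ along a sequence for which $z$ converges to some $z_*\in[b,Kb]$. Then $n\to\infty$, because $cn^{-\nu/d}\le v_n\le s\le a$. Eventually $\|f\|\le B:=(z_*^2+5)^{1/2}$. By (2.3), $\Phi(-B)\asymp\Phi(-z_*)$, so (4.6) gives $\Gamma(B)\ge c/\Phi(-B)$. The finiteness assertion follows from Theorem 4.5. ∎

In this proof the trajectory selects $z$, and hence $B$. To treat every large $B$, we first freeze a part of the trajectory and then tune $z$ by lowering the best observed value.

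**Theorem 4.8.** *Fix a Matérn kernel, an initial design and $0<\beta<d/(2\nu)$. There is $c_\beta>0$ such that, for all large $B$,*

$$R(t,B)\ge c_\beta B\qquad\text{for all }\ T_0\le t\le e^{\beta B^2}.$$

*Consequently, for every fixed $\varepsilon>0$,*

$$\lim_{B\to\infty}\frac{\log N(\varepsilon,B)}{B^2}=\frac d{2\nu}.$$

*Proof.* Choose $\eta\in(0,1/4)$ such that

$$\beta<\frac d{2\nu}\cdot\frac{1-4\eta}{(1+6\eta)^2}.\tag{4.7}$$

Use the reference run with $a=1/\|\psi\|$, and let $\mathcal T$ be the infinite set of times $n$ with $x_{n+1}\in P$. The choices in Steps 1 and 2 depend on this run but not on $B$.

**Step 1: room for a new valley.** For large $n\in\mathcal T$, Lemma 4.6 and (4.5) give

$$cn^{-\nu/d}\le\tau\big(1-a/\sigma_n(x_{n+1})\big).$$

By (2.3), $\sigma_n(x_{n+1})\ge c/\sqrt{\log n}$. By Lemma 3.6(d), the distance from $x_{n+1}$ to $X_n$ is at least $h_n=c(\log n)^{-1/\min\{\nu,1\}}$.

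For large $n\in\mathcal T$, the bump $\chi_n=\chi_{x_{n+1},h_n}$ therefore vanishes on $X_n\cup U$. By Lemma 3.6(a), its norm is at most a power of $\log n$.

**Step 2: room for a hidden minimum.** Let $U_0$ be the cube concentric with $U$ and of half its side. By Lemmas 3.6(b) and 4.6, there is $K_0$ with $\max_U\sigma_n\le K_0\max_{U_0}\sigma_n$ for all $n\ge T_0$.

Choose $m\ge1$ with $(1+\eta)^m\ge K_0$, and cubes $U_0\subset U_1\subset\dots\subset U_m=U$, each in the interior of the next. For each $n$ there is $j<m$ with

$$\max_{U_{j+1}}\sigma_n\le(1+\eta)\max_{U_j}\sigma_n.$$

Restrict $\mathcal T$ to an infinite subset on which $j$ is constant. Put $W=U_{j+1}$ and $S_n=\max_W\sigma_n$. Let $\xi$ be a smooth cutoff with values in $[0,1]$, supported in $W$ and equal to $1$ on $U_j$.

By (2.1), there are $p_n\in U_j$ and $g_n$ with

$$\|g_n\|\le1,\qquad g_n|_{X_n}=0,\qquad g_n(p_n)\ge S_n/(1+\eta).$$

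On $W$ we have $|g_n|\le S_n\le Kn^{-\nu/d}$. By Lemma 3.7 and Step 1, we can fix one large $n\in\mathcal T$ such that, with $S=S_n>0$,

$$\|\xi g_n\|\le1+\eta,\qquad S\|\chi_n\|\le\eta.$$

**Step 3: the algorithm avoids $W$.** Put $z=B/(1+6\eta)$ and

$$f_1=a\psi(1-\chi_n)-zS\chi_n.$$

For large $B$ we have $\|f_1\|\le2\eta z$. The function $f_1$ vanishes on $W$. Its minimum is $-zS$, which it attains on a ball about $x_{n+1}$. This ball contains a cube $Q\subset C$ that does not depend on $B$.

Since $f_1=a\psi$ on $X_n$, the run on $f_1$ also selects $x_1,\dots,x_{n+1}$. Hence $y_t^+=-zS$ for all $t>n$. For such $t$ we have $\sigma_t\le S\le1$ on $W$, so (2.2) and Lemma 3.1 give

$$\max_WEI_t\le EI(-zS+2\eta zS,\,S)\le\tau\big(-(1-2\eta)z\big).$$

On the other hand, (2.2) and Lemma 3.6(b) give

$$\max_QEI_t\ge c_Q\,t^{-\nu/d}\,\tau(-2\eta z).$$

By (2.3),

$$\log\frac{\tau(-2\eta z)}{\tau(-(1-2\eta)z)}=\frac{1-4\eta}2\,z^2+\mathcal O_\eta(1).$$

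In view of (4.7), $\max_QEI_t>\max_WEI_t$ for all $n<t\le e^{\beta B^2}$ once $B$ is large. No new sample falls in $W$ during this period.

**Step 4: the hidden minimum.** Define

$$f=f_1-(1+2\eta)z\,\xi g_n.$$

Then $\|f\|\le\big(2\eta+(1+2\eta)(1+\eta)\big)z\le B$. The functions $f$ and $f_1$ agree on $X_n$ and outside $W$, so their runs coincide up to time $e^{\beta B^2}$. Until then,

$$r_t\ge-zS-f(p_n)\ge\Big(\frac{1+2\eta}{1+\eta}-1\Big)zS=\frac{\eta S}{(1+\eta)(1+6\eta)}\,B.$$

This proves the first assertion, and with it the lower bound on the limit. Theorem 4.5 gives $N(\varepsilon,B)\le T_0+1+K(\varepsilon\Phi(-B))^{-d/\nu}$, which is the matching upper bound. ∎

**Remark 4.9.** The worst-case error changes abruptly at $\log t\approx dB^2/(2\nu)$. At $t=\lfloor e^{\beta B^2}\rfloor$, it is still of order $B$ if $\beta<d/(2\nu)$, and it is exponentially small in $B^2$ if $\beta>d/(2\nu)$. This cost is not forced by ignorance of $B$. Minimizing the interpolant on a uniform grid does not use $B$, and needs only $\mathcal O((B/\varepsilon)^{d/\nu})$ samples [2].

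## 5. Illustrations of theory

The construction of Theorem 4.2 is simplest on $C=[0,1]^2$ with the initial design $\{(0,0),(1,0)\}$. Consider

$$f(u,w)=a\,e^{-(u^2+w^2)/2}\Big[e^{-1/2}(e^u-1)-4u(1-u)\Big].$$

By (3.3), $\|f\|^2=(49-e^{-1})a^2$, and $f(0.3,0)<-a/2$. The second term vanishes on the initial design and on the edge $u=0$, so the proof of Theorem 4.2 applies.

For large $a$, GP-EI places at least $ca^2/\log a$ consecutive samples on that edge and observes $0$ each time. Every one of these samples is a local maximizer of $f$ on $C$. By Theorem 4.1, the error nevertheless falls below $a/10$ after $\mathcal O(a^2)$ samples.

The next table compares the dependence of the error bounds on $B$ for Matérn kernels. The first two rows give the coefficient of $\sigma_{t_k}(x_{t_k+1})$, and the last two give the coefficient of $t^{-\nu/d}$.

| Result | Coefficient, up to a constant | Order as $B\to\infty$ |
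|---|---|---|
| Upper bound of [2], as restated in [10] | $B\,\tau(B)/\tau(-B)$ | $B^4e^{B^2/2}$ |
| Upper bound (1.2) of [10] | $B/\Phi(-B)$ | $B^2e^{B^2/2}$ |
| Upper bound of Theorem 4.5 | $1/\Phi(-B)$ | $Be^{B^2/2}$ |
| Lower bound of Theorem 4.7, for an unbounded set of $B$ | $1/\Phi(-B)$ | $Be^{B^2/2}$ |

## 6. Conclusions

For Matérn kernels, the constant of [10] can be improved by one more factor of $B$ and no further, and the worst-case number of samples is $\exp\big((\frac d{2\nu}+o(1))B^2\big)$. For the SE kernel, the same constant greatly overstates the cost, which is $B^{2(d-1)+o(1)}$.

Three gaps remain. At fixed accuracy, the SE bounds differ by a factor $(\log B/\log\log B)^d$. The SE lower bound requires a condition on the initial design. Finally, Theorem 4.7 matches the upper bound for some $B$ in every interval $[b,Kb]$, rather than for all $B$. Our results concern exact observations and RKHS objectives, and do not address the bounds of [10] for objectives drawn from the GP prior.
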